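\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Neural Operators for Adaptive Control of Linearized Traffic Flow Need Only Stabilize at the True Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relaxation time of the Aw-Rascle-Zhang (ARZ) traffic model enters its linearization through an unknown spatially varying coefficient. A recent adaptive design estimates this coefficient with a passive identifier and obtains the feedback gain from a DeepONet. Its stability proof needs the network to be accurate at every estimate encountered, although the estimates are not confined to the training set. This paper determines where the network has to be right. For the same linear plant, identifier and full-state control law, we consider any finite DeepONet with Lipschitz branch functions, $H^1$ trunk functions and point sensors away from the actuated end. We prove that the adaptive loop regulates all $L^2$ plant states, from all suitably regular identifier initializations, if and only if the gain returned at the true coefficient is exponentially stabilizing. The other outputs of the network may be destabilizing, and no excitation is assumed. For the linearized traffic model, accuracy along a single curve of coefficients therefore suffices, with an explicit tolerance that is independent of the relaxation time.
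\end{abstract}

\end{frontmatter}

\section{Introduction}
Stop-and-go waves in congested traffic are commonly described by the ARZ model \citep{AR,Zhang}, and PDE backstepping can damp them from one boundary of the road \citep{YK}. The feedback gains depend on the relaxation time of the drivers, which is hard to measure. Adaptive designs estimate such coefficients online and solve the kernel equations again as the estimate moves \citep{AA}. \citet{Lyu} replace the solver by a DeepONet \citep{Lu} that is fed by a passive identifier. Their stability proof uses a small approximation error at every estimate that the identifier produces, while their network is trained on ten closed-loop runs. This raises the question of the inputs at which the network actually has to be right.

Neural operators (NO) were brought to PDE backstepping by \citet{Bhan} and to adaptive backstepping by \citet{Lamarque}. Universal approximation holds on compact sets, but projection only keeps the estimate in a ball of $L^\infty$. For their transport plant, \citet{Lamarque} therefore assume that the estimate remains uniformly Lipschitz, and remark that this seems impossible to enforce. The same hypothesis appears as condition (29) in the recent work of \citet{Krstic} on nonlinear Volterra plants. These results, like that of \citet{Lv} for several unknown coefficients, rest on certainty equivalence: each estimated model receives a gain that stabilizes it. This makes the loop detectable through the identification error \citep{Morse,HM}. The complementary idea, that a state which fails to decay reveals the parameters, underlies triggered least-squares designs for finitely many constants \citep{KK,WK}. We use this idea for an unknown function and an unmodified gradient law. The main difficulty is that the identifier controls the parameter error in $L^2$, whereas a DeepONet reads it at points.

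The contributions concern the linear plant of \citet{Lyu}, under the regularity assumptions of Sections~2 and~3. First, we prove a dichotomy that holds whatever the network returns. Either the state is square integrable in time, or the estimate converges to the true coefficient, both in $L^2$ and, in an energy-weighted mean, at every point $x<1$. Second, we deduce that global regulation is equivalent to the stability of one linear system, namely the plant under the gain returned at the true coefficient. For this plant, that removes the compactness hypothesis and every accuracy requirement away from the true coefficient. Third, we give an explicit tolerance for traffic. We also show that a destabilizing output elsewhere does have a cost, since it rules out transient bounds in terms of the $L^2$ parameter error.

\section{Nominal Adaptive Control of Linearized ARZ Traffic}
In Riemann coordinates, on a road of unit length, the linearized ARZ model is
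\begin{equation}\label{plant}
\begin{aligned}
u_t&=-\lambda u_x, & u(0,t)&=rv(0,t),\\
v_t&=\mu v_x+c(x)u, & v(1,t)&=U(t),
\end{aligned}
\end{equation}
with known $\lambda,\mu>0$ and $r\ne0$. For relaxation time $\tau$ the coefficient is
\begin{equation}\label{ctau}
c_\tau(x)=-\tau^{-1}\exp\big(-x/(\tau\lambda)\big).
\end{equation}
We allow any unknown $c\in C^1([0,1])$ with $\|c\|_\infty\le\bar c$, which includes open-loop unstable plants. As in \citet{Lyu}, the state $\varpi=(u,v)$ is treated as measured. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$.

Fix any gains $\rho,\gamma,\gamma_1>0$ and put
\[
a(t)=\rho\|\varpi(t)\|^2,\qquad g(x)=\gamma_1\exp(\gamma x).
\]
With $e=u-\hat u$ and $\epsilon=v-\hat v$, the identifier of \citet{Lyu} is
\begin{equation}\label{ident}
\begin{aligned}
\hat u_t&=-\lambda\hat u_x+ae, & \hat u(0,t)&=r\hat v(0,t),\\
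\hat v_t&=\mu\hat v_x+\hat cu+a\epsilon, & \hat v(1,t)&=U(t),\\
\hat c_t&=\operatorname{Proj}\{g\epsilon u,\hat c\}.
\end{aligned}
\end{equation}
Here $\operatorname{Proj}\{f,z\}$ equals $0$ if $|z|=\bar c$ and $zf>0$, and equals $f$ otherwise. With $\tilde c=c-\hat c$, the errors satisfy
\begin{equation}\label{err}
\begin{aligned}
e_t&=-\lambda e_x-ae, & e(0,t)&=r\epsilon(0,t),\\
\epsilon_t&=\mu\epsilon_x+\tilde cu-a\epsilon, & \epsilon(1,t)&=0.
\end{aligned}
\end{equation}
For locally integrable $f$, the equation $\dot z=\operatorname{Proj}\{f,z\}$ has a unique absolutely continuous solution in $[-\bar c,\bar c]$ from each initial value there. It is given by the stop operator \citep{BS}. The solution satisfies $|\dot z|\le|f|$ and $(z-y)\dot z\le(z-y)f$ for $|y|\le\bar c$. Hence two solutions obey
\begin{equation}\label{mono}
(z_1-z_2)(\dot z_1-\dot z_2)\le(z_1-z_2)(f_1-f_2).
\end{equation}

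We call initial data \emph{admissible} if $u_0,v_0,\hat u_0,\hat v_0\in L^2$, the estimate $\hat c_0$ is Lipschitz with $\|\hat c_0\|_\infty\le\bar c$, and $\epsilon_0=v_0-\hat v_0$ lies in $H^1$ with $\epsilon_0(1)=0$. The last condition is not imposed by \citet{Lyu}. It does not restrict the plant state, since one may take $\hat v_0=v_0$.

The backstepping kernels $\mathcal K(c)=(K^u,K^v)$ solve
\begin{equation}\label{kernel}
\begin{gathered}
\mu K^u_x=\lambda K^u_\xi+c(\xi)K^v,\qquad K^v_x=-K^v_\xi,\\
K^u(x,x)=-\frac{c(x)}{\lambda+\mu},\quad K^v(x,0)=\frac{\lambda r}{\mu}K^u(x,0)
\end{gathered}
\end{equation}
on $\mathcal T=\{0\le\xi\le x\le1\}$. They are given by successive approximations \citep{VKC}, which converge uniformly for bounded $c$. They are therefore continuous and depend continuously on $c$ in the supremum norm. The nominal adaptive law is $U=\langle\mathcal K(\hat c)(1,\cdot),\hat\varpi\rangle$, where $\hat\varpi=(\hat u,\hat v)$.

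\section{Neural Operator for the Feedback Gain}
A DeepONet samples its input at sensors $x_1,\dots,x_m\in[0,1)$ and returns the gain
\begin{equation}\label{net}
k(\mathbf z)=\sum_{i=1}^bF_i(\mathbf z)\phi_i,\qquad \mathbf z\in[-\bar c,\bar c]^m .
\end{equation}
We assume only that the branch functions $F_i$ are Lipschitz and that the trunk functions $\phi_i$ lie in $H^1(0,1)^2$. With Lipschitz activations this holds for all weights. Let $\mathbf c=(c(x_j))_j$ and $\hat{\mathbf c}(t)=(\hat c(x_j,t))_j$. The control law is
\begin{equation}\label{law}
U(t)=\langle k(\hat{\mathbf c}(t)),\hat\varpi(t)\rangle .
\end{equation}
A sensor at $x=1$ would read $\hat c_0(1)$ forever, because $\epsilon(1,t)=0$. It is covered by absorbing that constant into the $F_i$.

No such network is accurate on the whole set allowed by the projection.

\begin{prop}\label{floor}
\textit{(Limit of uniform approximation)} Suppose that $\hat{\mathcal K}(\hat c)$ depends on finitely many samples of $\hat c$. Then some smooth $\hat c$ with $\|\hat c\|_\infty\le\bar c$ has $\sup_{\mathcal T}|\mathcal K(\hat c)-\hat{\mathcal K}(\hat c)|\ge\bar c/(\lambda+\mu)$.
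\end{prop}
\begin{pf}
Take two such functions that vanish at the sensors and equal $\bar c$ and $-\bar c$ at another point $x$. The network returns the same output for both, while the two values of $K^u(x,x)$ differ by $2\bar c/(\lambda+\mu)$.
\end{pf}

We therefore collect bounds that hold for every network \eqref{net}. Rescaling time preserves the form of all the equations, so from now on
\[
1/\lambda+1/\mu=1 .
\]
Define $p(t)=u(0,t)$ and
\begin{gather*}
E^2=\|e\|^2+\|\epsilon\|^2,\qquad X^2=\|\varpi\|^2+E^2,\\
D=E(0)^2+\|\tilde c(0)\|^2,\qquad \Theta(T)=\int_0^TX^2dt .
\end{gather*}
Solutions are understood along characteristics, with components in $\mathcal B_T=C([0,T];L^2(0,1))\cap C([0,1];L^2(0,T))$. The update law is solved at every $x$.

\begin{lem}\label{basic}
\textit{(Existence and energy bounds)} For admissible data, the loop \eqref{plant}, \eqref{ident}, \eqref{law} has a unique global solution, and $\hat c$ is continuous. With constants independent of the data,
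\begin{multline}\label{energy}
\sup_tE^2+\int_0^\infty(1+a)E^2dt\\
+\sup_x\int_0^\infty(e^2+\epsilon^2)dt\le CD,
\end{multline}
and, for $0\le t\le t'\le t+\ell$,
\begin{multline}\label{forward}
X(t')^2+\sup_x\int_t^{t'}(u^2+v^2+e^2+\epsilon^2)\\
+\int_t^{t'}|\dot a|\le C_\ell X(t)^2 .
\end{multline}
\end{lem}
\begin{pf}
By \eqref{mono}, the update law maps $(\varpi,\hat\varpi)\in\mathcal B_T^4$ to $\hat c\in C([0,1]\times[0,T])$, and this map is Lipschitz on bounded sets. The same then holds for $U$ in $L^\infty(0,T)$ and for the source terms in $L^\infty(0,T;L^2)$. Solving the transport equations with these inputs gains a factor $C\sqrt T$. A contraction gives a unique solution up to a time that depends only on $X(0)$, and \eqref{forward} continues it globally.

From \eqref{err} and the projection inequality,
\begin{equation}\label{local}
\partial_t(g\epsilon^2+\tilde c^2)-\mu\partial_x(g\epsilon^2)+(\mu\gamma+2a)g\epsilon^2\le0 .
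\end{equation}
Integration over $[x,1]\times[0,t]$ gives the $\epsilon$ terms of \eqref{energy}. The $e$ terms follow by integrating
\[
\partial_t(e^2/g)+\lambda\partial_x(e^2/g)+(\lambda\gamma+2a)e^2/g=0
\]
over $[0,x]\times[0,t]$.

Let $H=\|u\|^2+\|e\|^2+(\lambda r^2/\mu)(\|v\|^2+\|\epsilon\|^2)$. Since $|U|\le CX$, $|\tilde c|\le2\bar c$ and $a\ge0$, we have $\dot H\le CH$, which bounds $X(t')$. The traces are bounded by integrating the equations for $v^2,\epsilon^2$ over $[x,1]$, and then those for $u^2,e^2$ over $[0,x]$. Finally,
\begin{equation}\label{adot}
\dot a=\rho\big[\mu v^2-\lambda u^2\big]_{x=0}^{x=1}+2\rho\langle cu,v\rangle
\end{equation}
gives the last term of \eqref{forward}.
\end{pf}

From now on, positive constants $C,\kappa$ may depend on an upper bound for $D$, but never on time. Lemma~\ref{basic} gives
\begin{equation}\label{quasi}
X^2\le C(1+a),\qquad 1+a(t')\le C(1+a(t))
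\end{equation}
for $t\le t'\le t+1$. It also shows that
\[
\delta(t)=\Big(\int_t^{t+2}(1+a)E^2\Big)^{1/2}
\]
is square integrable, tends to zero and satisfies $\delta\le CX$.

\begin{lem}\label{reg}
\textit{(Regularity of the closed loop)} For $t\ge1$,
\begin{equation}\label{obs}
|p(t)|\le CX(t-1),\qquad \|\varpi(t)\|^2\le C\int_{t-1}^{t+1}p^2 .
\end{equation}
For $t\ge3$, the function $p$ is locally absolutely continuous, and
\begin{gather}
\|(u,v,e,\epsilon)(t)\|_\infty+|\dot a(t)|^{1/2}\le CX(t-3),\label{sup}\\
\int_t^{t+1}|\dot p|\le CX(t-3),\label{bv}\\
\int_t^{t+1}\frac{\dot a^2\|\epsilon\|^2}{1+a}\le o(1)X(t-3)^2\quad\text{as }t\to\infty.\label{comm}
\end{gather}
\end{lem}
\begin{pf}
For $t\ge1$ we have $u(x,t)=p(t-x/\lambda)$. Integration along characteristics gives
\begin{align}
v(x,t)&=U\big(t-\tfrac{1-x}\mu\big)+\frac1\mu\int_x^1c(\xi)p\big(t+\tfrac x\mu-\xi\big)d\xi\label{v1}\\
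&=\frac1rp\big(t+\tfrac x\mu\big)-\frac1\mu\int_0^xc(\xi)p\big(t+\tfrac x\mu-\xi\big)d\xi\label{v2}
\end{align}
and
\begin{equation}\label{eps}
|\epsilon(x,t)|\le C\!\int_0^{1-x}\!\!\exp\Big(\!-\!\int_{t-\sigma/\mu}^t\!a\Big)\big|p\big(t-\tfrac x\lambda-\sigma\big)\big|d\sigma .
\end{equation}
Equation \eqref{v1} at $x=0$ and \eqref{forward} give the first bound in \eqref{obs}, and \eqref{v2} gives the second. Then \eqref{sup} follows from \eqref{v1}, \eqref{eps}, \eqref{adot} and $|e(x,t)|\le|r\epsilon(0,t-x/\lambda)|$.

For the other two bounds, split $[t,t+1]$ into the sets $J_n$, $n\ge0$, on which $2^n\le1+a<2^{n+1}$. For nonempty $J_n$ put $t_n=\inf J_n$. Then $X(t_n)^2\le C2^n$, so \eqref{forward} gives
\begin{equation}\label{dyadic}
\int_{t_n}^{t_n+1}|\dot a|+\sup_x\int_{t_n}^{t_n+1}u^2\le C2^n .
\end{equation}

(a) Bound on $\dot p$

Let $t\ge2$ and $y_i=\langle\phi_i,\hat\varpi\rangle$. By \eqref{ident} and integration by parts, $|\dot y_i|$ is bounded by a constant times the sum of $X$, $aE$ and the boundary traces of $|\hat\varpi|$. Since $\int_t^{t+1}aE\le CX(t)\delta(t)$, we obtain $\int_t^{t+1}|\dot y_i|\le CX(t)$.

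The variation of the branch functions contributes at most $C\sum_j\int_t^{t+1}|\epsilon u|(x_j,\cdot)X$ to that of $U$. If $X(t)\le1$, this is at most $CX(t)$ by \eqref{forward}. Suppose $X(t)>1$, fix $j$, and put $q=u(x_j,\cdot)$ and $\ell=(1-x_j)/\lambda>0$. For $0\le\sigma\le\ell$ we have $q(t_n-\sigma)=u(x_j+\lambda\sigma,t_n)$. Together with \eqref{dyadic}, this gives $\int_{t_n-\ell}^{t_n+1}q^2\le C2^n$. For $t'\in J_n$, \eqref{eps} and \eqref{quasi} give
\[
|\epsilon(x_j,t')|\le C\int_0^{1-x_j}\exp(-\kappa2^n\sigma)|q(t'-\sigma)|d\sigma .
\]
Use Minkowski's inequality for $\sigma\le\ell$, and $|q|\le CX(t-2)$ for $\sigma>\ell$. Then
\[
\|\epsilon(x_j,\cdot)\|_{L^2(J_n)}\le C2^{-n/2}+CX(t-2)\exp(-\kappa\ell2^n),
\]
and hence
\[
\int_{J_n}|\epsilon(x_j,\cdot)q|X\le C2^{n/2}+C2^n\exp(-\kappa\ell2^n)X(t-2).
\]
Only indices with $2^n\le CX(t)^2$ occur. Summing over them yields $\int_t^{t+1}|\dot U|\le CX(t-2)$. Now \eqref{bv} follows by differentiating \eqref{v1} at $x=0$, because the derivative of the integral there is
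\[
c(0)p(t)-c(1)p(t-1)+\int_0^1c'(\xi)p(t-\xi)d\xi .
\]

(b) Bound on $\dot a\epsilon$

Let $w(t')=\exp(-\int_{t'}^ta)$. Then $\int_{t-1}^twa\le1$, and \eqref{quasi} gives $\int_{t-1}^tw\le C/(1+a(t))$. By Duhamel's formula and Cauchy--Schwarz,
\[
\|\epsilon(t)\|\le C\int_{t-1}^tw\sqrt a\le C(1+a(t))^{-1/2}.
\]
Also $\frac d{dt}\|\epsilon\|^2\le C\sqrt a\,\|\epsilon\|$, so $\sup_{[t,t+1]}\|\epsilon\|^2\le C\delta(t)$. By \eqref{sup}, the left side of \eqref{comm} is therefore at most
\[
CX(t-3)^2\delta(t)^{1/2}\int_t^{t+1}|\dot a|(1+a)^{-3/2}.
\]
The last integral is at most $C\sum_n2^{-n/2}$ by \eqref{dyadic}.
\end{pf}

\section{Stabilization under Arbitrary DeepONet Gain Feedback}
We first show that a solution of infinite energy identifies the coefficient, even at individual points.

\begin{thm}\label{dich}
{\em [Finite energy or identification.]} Consider \eqref{plant}, \eqref{ident}, \eqref{law} with any network \eqref{net} and admissible data. If $\Theta(\infty)=\infty$, then $\|\tilde c(t)\|\to0$ and, for every $x_*\in[0,1)$,
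\begin{equation}\label{mean}
\lim_{T\to\infty}\frac1{\Theta(T)}\int_0^T\tilde c(x_*,t)^2X(t)^2dt=0 .
\end{equation}
\end{thm}
\begin{pf}
Call a locally integrable $f\ge0$, defined for large times, \emph{negligible} if $\int^Tf=o(\Theta(T))$. Integrable functions are negligible, and so are functions of the form $o(1)X(t-\ell)^2$. By \eqref{forward}, $\Theta(T+\ell)\le\Theta(\ell)+C_\ell\Theta(T)$. Hence shifts and moving integrals of negligible functions are negligible. Conversely, $f$ is negligible if $t\mapsto\int_t^{t+1}f$ is.

We use the time $s=t-x/\lambda$, in which $u=p(s)$ does not depend on $x$. For $s<0$ put $p(s)=u_0(-\lambda s)$, with $u_0$ extended by zero. Let $\eta,\theta,\alpha$ denote $\epsilon,\tilde c,a$ as functions of $(x,s)$. Since $1+\mu/\lambda=\mu$,
\begin{equation}\label{eta}
\mu(\eta_s-\eta_x)+\alpha\eta=p\theta,\quad\eta(1,s)=0,\quad|\theta_s|\le g|p\eta| .
\end{equation}
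Thus $\eta=G[p\theta]$ for $s\ge1$, where
\begin{gather*}
G[f](x,s)=\frac1\mu\int_0^{1-x}w\,f(x+\sigma,s-\sigma)d\sigma,\\
w=\exp\Big(-\frac1\mu\int_0^\sigma\alpha(x+\sigma',s-\sigma')d\sigma'\Big).
\end{gather*}
For $s\ge4$, Lemma~\ref{reg} and difference quotients in $s$ give
\begin{equation}\label{etas}
\eta_s=G[\dot p\theta]+G[p\theta_s]-G[\alpha_s\eta].
\end{equation}
The right side is locally bounded. By \eqref{eta}, $\eta$ is then locally Lipschitz in $(x,s)$ for $s\ge4$.

For $s\ge5$ put $M(s)=X(s-4)$. On $[s-1,s+1]$, the functions $|p|$ and $\sqrt\alpha$ and the total variation of $p$ are at most $CM(s)$. By Fubini's theorem,
\begin{equation}\label{window}
\int_s^{s+1}\|\eta\|^2\le\delta^2,\qquad\int_s^{s+1}\|\alpha\eta\|^2\le CM^2\delta^2,
\end{equation}
with $M$ and $\delta$ evaluated at $s$. In the same way, \eqref{comm} shows that
\[
Z(s)=\int_0^1\frac{\alpha_s^2\eta^2}{1+\alpha}dx
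\]
is negligible.

(a) Bound on $\theta_x$

Translation in $x$ at fixed $s$ leaves the regressor $p$ unchanged, so we compare the identifier with its translate. Write $f^h(x,s)=f(x+h,s)$, and for $x\le1-h$ set
\[
P_h=\frac{\exp(\gamma h)\eta^h-\eta}h,\qquad Q_h=\frac{(c-\theta)^h-(c-\theta)}h .
\]
Put $A_h=(\alpha^h-\alpha)/h$. From \eqref{eta},
\[
\mu(\partial_s-\partial_x)P_h+\alpha^hP_h=p(B_h-Q_h)-A_h\eta ,
\]
where $B_h=[(\exp(\gamma h)-1)\theta^h+c^h-c]/h$ is bounded uniformly in $h$. By \eqref{mono}, $\partial_sQ_h^2\le2gpP_hQ_h$. The cross terms cancel, and
\begin{multline}\label{PQ}
\partial_s(\mu gP_h^2+Q_h^2)-\mu\partial_x(gP_h^2)+(\mu\gamma+2\alpha^h)gP_h^2\\
\le2gP_h(pB_h-A_h\eta).
\end{multline}

We first claim that, uniformly in small $h$,
\begin{equation}\label{start}
\|P_h(\cdot,5)\|+\|Q_h(\cdot,5)\|\le C .
\end{equation}
Here and in the rest of this proof, constants may depend on the initial data. The extension of $\epsilon_0$ by zero to $x>1$ is in $H^1$. Thus $\epsilon(\cdot+h,h/\lambda)-\epsilon_0$ is $O(h)$ in $L^2$, by Duhamel's formula. The same formula shows that $\epsilon$ is bounded on bounded time intervals. Since $\hat c_0$ is Lipschitz, $\hat c(\cdot+h,h/\lambda)-\hat c_0$ is then also $O(h)$ in $L^2$. So $P_h$ and $Q_h$ are bounded in $L^2$ on the line $t=0$.

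On the boundary $x=1-h$ we have $P_h=-\eta/h$, so
\begin{equation}\label{inflow}
|P_h(1-h,s)|\le\frac Ch\int_0^h|p(s-\sigma)|d\sigma
\end{equation}
once $t\ge h/\mu$. For $t<h/\mu$, the initial datum adds a term $O(h^{-1/2})$. Hence this trace is bounded in $L^2$ on bounded intervals.

In the variables $(x,t)$, the first two terms of \eqref{PQ} read $\partial_t(gP_h^2+Q_h^2)-\mu\partial_x(gP_h^2)$. The function $A_h$ depends only on $t$ and is bounded in $L^1(0,6)$ by \eqref{forward}. So $pB_h-A_h\eta$ is bounded in $L^1(0,6;L^2)$, and \eqref{PQ} bounds $P_h$ in $L^2$ on each line of constant $t\le6$. Integrating \eqref{PQ} over $\{t\ge0,\ s\le5\}$ now gives \eqref{start}.

For $s\ge5$, Young's inequality turns \eqref{PQ} into
\begin{equation}\label{PQ2}
\partial_s(\mu gP_h^2+Q_h^2)-\mu\partial_x(gP_h^2)\le Cp^2+\frac{CA_h^2\eta^2}{1+\alpha^h}.
\end{equation}
As $h\to0$, we have $A_h\to\alpha_s/\lambda$ and $P_h\to P:=\eta_x+\gamma\eta$, almost everywhere and locally boundedly. Integrate \eqref{PQ2} over $[0,1-h]\times[5,T]$, use \eqref{start}, \eqref{inflow} and \eqref{obs}, and let $h\to0$. Since $Z$ is negligible,
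\begin{equation}\label{H1}
\|\theta_x(\cdot,T)\|^2\le C(1+\Theta(T)),\qquad T\ge5 .
\end{equation}

(b) Convergence of $\theta$ in $L^2$

Multiplying \eqref{eta} by $p\theta$ and integrating in $x$, we find
\begin{align*}
p^2\|\theta\|^2={}&\mu\frac d{ds}\big(p\langle\theta,\eta\rangle\big)+\mu p\,\theta(0,s)\eta(0,s)\\
&+p\langle\alpha\theta-\mu\theta_s,\eta\rangle-\mu\dot p\langle\theta,\eta\rangle+\mu p\langle\theta_x,\eta\rangle .
\end{align*}
We integrate the five terms over $[5,T]$. By \eqref{local},
\[
V_1(s)=\int_0^1(\mu g\eta^2+\theta^2)dx
\]
is nonincreasing. Also $p(T)^2\le C\Theta(T)$ by \eqref{obs} and \eqref{forward}, and $\eta(0,\cdot)$ is square integrable. So the first two terms contribute $O(\Theta^{1/2})$.

By \eqref{eta} and \eqref{window}, the modulus of the third term has integral at most $CM^2\delta$ over $[s,s+1]$. It is therefore negligible.

For the fourth term, $\frac d{ds}\|\eta\|^2\le C|p|\|\eta\|$ gives $\sup_{[s,s+1]}\|\eta\|^2\le CM\delta$. Its modulus thus has integral at most $CM^{3/2}\delta^{1/2}$ over $[s,s+1]$. By H\"older's inequality it contributes $O(\Theta^{3/4})$.

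For the fifth term, $\|\eta\|$ is square integrable. Splitting the integral at a large fixed time gives $\int_5^T|p|\|\eta\|=o(\Theta^{1/2})$. By \eqref{H1}, this term contributes $o(\Theta)$.

Hence $p^2\|\theta\|^2$ is negligible. The function $p^2$ is not, since otherwise $X^2$ would be negligible by \eqref{obs}. It follows that $\liminf\|\theta(\cdot,s)\|=0$. On $[s,s+1]$, the quantity $\|\theta\|^2$ differs from $\|\tilde c(s)\|^2$ by at most $C\int_s^{s+2}\|\epsilon\|\|u\|\le C\delta$, and $\|\eta\|\le\delta$ somewhere. So $\liminf V_1=0$, and monotonicity gives
\begin{equation}\label{strong}
\|\theta(\cdot,s)\|+\|\eta(\cdot,s)\|\to0,\qquad\|\tilde c(t)\|\to0 .
\end{equation}

(c) Bound on $P$ in the domain

We show that $\|P\|^2$ is negligible. By \eqref{eta},
\[
\mu P=\mu\eta_s+(\alpha+\mu\gamma)\eta-p\theta .
\]
In view of \eqref{window} and \eqref{strong}, it remains to treat the three terms of \eqref{etas}. Minkowski's inequality and \eqref{strong} give
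\[
\|G[\dot p\theta](\cdot,s)\|\le C\int_{s-1}^s|\dot p|\|\theta\|=o(1)M .
\]
Next, $\int_0^{1-x}(1+\alpha)w^2d\sigma\le C$ along each characteristic. So Cauchy--Schwarz gives $\|G[\alpha_s\eta](\cdot,s)\|^2\le C\int_{s-1}^sZ$, which is negligible.

For the remaining term, put $\Lambda(s')=\int_{s'}^sp^2$ for $s'\in[s-1,s]$. At the time $t=s'+x/\lambda$ we have
\[
\int_{s'}^tp^2=\frac1\lambda\int_0^xu(\xi,t)^2d\xi,\qquad\int_t^{t+1}p^2\le CX(t)^2 .
\]
Thus $\Lambda(s')\le C(1+\alpha(x,s'))$ for every $x$. Consequently $w\le C\bar w(s-\sigma)$, where $\bar w(s')=\exp(-\kappa\int_{s'}^s\Lambda)$. The integral of $p^2$ over $\{\Lambda\le M\}$ is at most $M$. On $\{\Lambda>M\}$ we have $p^2\le CM\Lambda$, and $\int\Lambda\bar w\le1/\kappa$. Hence $\int_{s-1}^s\bar wp^2\le CM$, and
\[
\|G[p\theta_s](\cdot,s)\|\le C\int_{s-1}^s\bar wp^2\|\eta\|=o(1)M .
\]

(d) Bound on $P$ at $x_*$

Average \eqref{eta} over $[x_*,x_*+h]$ and let $h\to0$ in the sense of distributions in $s$. Since $\eta,\theta,\alpha$ are continuous, the locally bounded functions $P_h(x_*,\cdot)$ converge weakly to a function $P_*$ satisfying
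\begin{equation}\label{ode}
\mu\eta_s+(\alpha+\mu\gamma)\eta=p\theta+\mu P_*\quad\text{at }x=x_* .
\end{equation}
Fix $0<\ell<1-x_*$. Integrate \eqref{PQ2} over $[x_*,x']\times[5,T]$, average over $x'\in[x_*,x_*+\ell]$, and let $h\to0$. Weak lower semicontinuity gives
\[
\int_5^TP_*^2\le C+C\int_5^T\big(\ell^{-1}\|P\|^2+\ell p^2+Z\big)ds ,
\]
with $C$ independent of $\ell$. The right side is at most $C\ell\,\Theta+o(\Theta)$. As $\ell$ is arbitrary, $P_*^2$ is negligible.

(e) Bound on $\tilde c$ at $x_*$

Return to the time $t$. Write $q,\epsilon_*,\tilde c_*$ for $u,\epsilon,\tilde c$ at $x_*$, and shift $P_*$ accordingly. The function $f=P_*^2+\epsilon_*^2+E^2$ is negligible. By \eqref{ode} and the projection inequality, $V_2=\mu g(x_*)\epsilon_*^2+\tilde c_*^2$ satisfies
\begin{equation}\label{V2}
\dot V_2\le-\kappa(1+a)\epsilon_*^2+CP_*^2/(1+a),\qquad t\ge6 .
\end{equation}
Choose $C_0\ge2$ with $X(t'')\le C_0X(t')$ whenever $0\le t''-t'\le10$. Fix $\nu\in(0,1)$. We claim that, for a sufficiently large integer $N$, the conditions $t\ge10N+6$ and $\tilde c_*(t)^2>\nu$ imply
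\begin{equation}\label{claim}
X(t)^2\le\nu X(t-10N)^2+NC_0^{2N}\int_{t-10N}^tf .
\end{equation}
Given the claim, and since $|\tilde c_*|\le2\bar c$, the upper limit in \eqref{mean} is at most $(1+4\bar c^2)\nu$. Letting $\nu\to0$ then proves the theorem.

Suppose that \eqref{claim} fails. The constants below do not depend on $N$, $\nu$ or $t$. On $[t-10N,t]$ we have $X\ge C_0^{-N}X(t)>0$, and therefore
\begin{equation}\label{fsmall}
\int_{t-10N}^tf\le\frac1N\min_{[t-10N,t]}X^2 .
\end{equation}
By \eqref{quasi}, the last term of \eqref{V2} has integral at most $C/N$. Since $V_2(t)>\nu$, it follows that $V_2\ge\nu/2$ on the whole interval when $N$ is large.

Divide the interval into $N$ blocks of length $10$. Call a block \emph{good} if $X$ at its right end is at least $C_0^{-1}$ times $X$ at its left end. If $N_1$ blocks are good, then
\[
\sqrt\nu<X(t)/X(t-10N)\le C_0^{2N_1-N}.
\]
So $N_1\ge N/3+1$ for large $N$. By \eqref{energy}, $V_2\le C$ somewhere in the first block. By \eqref{V2}, the integral of $(1+a)\epsilon_*^2$ over all the other blocks is then at most $C$. Hence some good block $I=[t_1,t_1+10]$ satisfies
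\begin{equation}\label{good}
\int_I(1+a)\epsilon_*^2\le C/N .
\end{equation}
Put $X_1=X(t_1)$. On $I$ we have $C_0^{-2}X_1\le X\le C_0X_1$, and so $X_1^2\le C(1+a)$.

The oscillation of $\tilde c_*$ on $I$ is at most
\[
C\int_I|\epsilon_*q|\le CX_1\|\epsilon_*\|_{L^2(I)}\le CN^{-1/2}.
\]
Moreover $\epsilon_*^2\le C/N$ somewhere in $I$. Since $V_2\ge\nu/2$, we get $|\tilde c_*(t_1)|\ge\sqrt\nu/2$ for large $N$. By \eqref{fsmall} and \eqref{good}, each of $\epsilon_*$, $a\epsilon_*$, $P_*$ and $(\tilde c_*-\tilde c_*(t_1))q$ has norm at most $CN^{-1/2}X_1$ in $L^2(I)$. Testing \eqref{ode} against $\psi\in H_0^1(I)$ therefore yields
\[
\Big|\int_Iq\psi\Big|\le C(N\nu)^{-1/2}X_1\|\psi\|_{H^1}.
\]
Let $\psi_\omega$ be a standard mollifier of radius $\omega=(N\nu)^{-1/4}<1$, so that $\|\psi_\omega\|_{H^1}^2\le C\omega^{-3}$. On $I'=[t_1+5,t_1+9]$ we obtain $|q*\psi_\omega|^2\le C\omega X_1^2$. By \eqref{obs} and \eqref{bv}, the supremum and the variation of $q$ on $[t_1+4,t_1+10]$ are at most $CX_1$. So $\int_{I'}|q-q*\psi_\omega|^2\le C\omega X_1^2$, and thus $\int_{I'}q^2\le C\omega X_1^2$. Finally, \eqref{obs} and \eqref{fsmall} give
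\[
C_0^{-4}X_1^2\le\int_{t_1+6}^{t_1+7}X^2\le(C\omega+1/N)X_1^2 .
\]
This is impossible for large $N$, which proves \eqref{claim}.
\end{pf}

For $\mathbf z\in[-\bar c,\bar c]^m$, the \emph{frozen loop at $\mathbf z$} is the plant \eqref{plant} under the fixed feedback $U=\langle k(\mathbf z),\varpi\rangle$. It defines a strongly continuous semigroup on $L^2(0,1)^2$. We can now state the main result.

\begin{thm}\label{main}
{\em [Only the gain at the true coefficient matters.]} Let $r\ne0$, let $c\in C^1([0,1])$ with $\|c\|_\infty\le\bar c$, and let $\rho,\gamma,\gamma_1>0$. For any network \eqref{net} with sensors in $[0,1)$, the following are equivalent.

(i) The frozen loop at $\mathbf c$ is exponentially stable.

(ii) For all admissible data, the adaptive loop \eqref{plant}, \eqref{ident}, \eqref{law} satisfies $\|\varpi(t)\|\to0$.

If they hold, then for all admissible data
\begin{gather*}
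\|u\|,\|v\|,\|\hat u\|,\|\hat v\|\in L^2(0,\infty)\cap L^\infty(0,\infty),\\
\|u\|_\infty,\|v\|_\infty,\|\hat u\|_\infty,\|\hat v\|_\infty\to0 .
\end{gather*}
These supremum norms are also square integrable on $(3,\infty)$, and $\hat c(\cdot,t)$ converges uniformly, though not necessarily to $c$. Moreover, for
\[
S_\infty=\|\varpi\|^2+\|\hat\varpi\|^2+\|\tilde c\|_\infty^2
\]
there are $\sigma_0,C_1>0$ such that $S_\infty(0)\le\sigma_0$ implies $S_\infty(t)\le C_1S_\infty(0)$ for all $t\ge0$.
\end{thm}
\begin{pf}
Assume (i). Write \eqref{law} as $U=\langle k(\mathbf c),\varpi\rangle+d$. Since $k$ is Lipschitz and bounded,
\[
|d|\le CE+C\sum_j|\tilde c(x_j,t)|X .
\]
Choose $\ell$ such that the frozen semigroup has norm at most $1/2$ at time $\ell$. Linearity and the energy estimate used for \eqref{forward} give
\[
\|\varpi(t+\ell)\|\le\tfrac12\|\varpi(t)\|+C\|d\|_{L^2(t,t+\ell)} .
\]
The same bound, with $C$ in place of $\frac12$, holds over shorter steps. Summing and using \eqref{energy}, we obtain
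\begin{multline}\label{iss}
\sup_{t\le T}X^2+\Theta(T)\le C\big(X(0)^2+D\big)\\
+C\sum_j\int_0^T\tilde c(x_j,t)^2X^2dt ,
\end{multline}
with $C$ independent of the data. If $\Theta(\infty)=\infty$, Theorem~\ref{dich} makes the right side $o(\Theta(T))$, a contradiction. So $X$ is square integrable. By \eqref{forward}, $X(t)^2\le C\int_{t-1}^tX^2\to0$. This proves (ii), and \eqref{sup} gives the statements on the supremum norms.

By Cauchy--Schwarz and \eqref{energy},
\begin{equation}\label{drift}
\|\hat c(t')-\hat c(t)\|_\infty^2\le CD\sup_x\int_t^{t'}u^2 .
\end{equation}
Together with \eqref{sup}, this shows that $\hat c$ converges uniformly.

For the local estimate, choose $\nu_0>0$ so small that the last term of \eqref{iss} is at most $\Theta(T)/2$ as long as $\|\tilde c\|_\infty\le\nu_0$ on $[0,T]$. On such an interval, $\sup X^2+\Theta(T)\le CS_\infty(0)$. Then \eqref{forward} and \eqref{drift} give $\|\tilde c(t)\|_\infty\le\|\tilde c(0)\|_\infty+CS_\infty(0)$. This is below $\nu_0/2$ when $S_\infty(0)$ is small. By continuity, both bounds then hold for all time.

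Conversely, assume (ii). Take $\hat c_0=c$ and $\hat\varpi_0=\varpi_0$. Then $D=0$, so $E\equiv0$ and $\hat c\equiv c$. The solution is therefore $\mathcal S(t)\varpi_0$, where $\mathcal S$ is the frozen semigroup at $\mathbf c$. Hence $\mathcal S(t)\to0$ strongly. By \eqref{obs} and \eqref{bv}, the map $\varpi_0\mapsto p$ is bounded into $W^{1,1}(3,5)$, and so is compact into $L^2(3,5)$. By \eqref{obs} again, $\mathcal S(4)$ is compact. Thus $\|\mathcal S(t)\mathcal S(4)\|\to0$, which is exponential stability.
\end{pf}

\section{Consequences for Traffic Control}
Condition (i) concerns one input of the network and one linear system, so it can be checked by a small-gain argument.

\begin{cor}\label{traffic}
\textit{(Accuracy along one curve suffices)} Suppose that both components of $k(\mathbf c)-\mathcal K(c)(1,\cdot)$ are bounded in modulus by $\mathcal E$, where
\[
\vartheta:=\mathcal E\big(1+|r|+|r|\,\|c\|_{L^1}/\mu\big)<1 .
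\]
Then all conclusions of Theorem~\ref{main} hold. For the traffic coefficients \eqref{ctau} with $\tau\ge1/\bar c$, it suffices that
\[
\mathcal E\le\mathcal E_0:=\frac1{1+|r|(1+\lambda/\mu)} .
\]
For any $[\tau_1,\tau_2]\subset[1/\bar c,\infty)$, some finite network with the single sensor $x_1=0$ meets this condition for all $\tau\in[\tau_1,\tau_2]$.
\end{cor}
\begin{pf}
In the frozen loop, let $z=v-\int_0^x(K^uu+K^vv)d\xi$ with the exact kernels of $c$. By \eqref{kernel}, $z_t=\mu z_x$. Since $z(0,t)=p(t)/r$,
\[
p(t+1/\mu)=rz(1,t)=r\langle k(\mathbf c)-\mathcal K(c)(1,\cdot),\varpi(t)\rangle .
\]
Using $u=p(t-x/\lambda)$ and \eqref{v2}, we get $|p(s)|\le\vartheta\max_{[s-1,s]}|p|$ for $s\ge3$. So $p$ decays exponentially, and \eqref{obs} gives (i). For traffic, $\|c_\tau\|_{L^1}<\lambda$, which yields $\mathcal E_0$.

Finally, $c_\tau(0)=-1/\tau$, and the map $(y,\xi)\mapsto\mathcal K(c_{-1/y})(1,\xi)$ is continuous on $[-1/\tau_1,-1/\tau_2]\times[0,1]$. Its piecewise bilinear interpolant on a fine grid has the form \eqref{net} and error at most $\mathcal E_0$. Any Lipschitz extension of the branch functions to $[-\bar c,\bar c]$ will do.
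\end{pf}

The tolerance $\mathcal E_0$ depends neither on $\tau$ nor on the adaptation gains. Linearizing a constant inflow gives $r=-\mu/\lambda$. The data of \citet{Lyu}, namely a free-flow speed of $40$ m/s and equilibrium and maximum densities of $120$ and $160$ veh/km, give $\mu/\lambda=2$. Hence $\mathcal E_0=1/4$ on the normalized road. For this value of $r$ we have $|r|\|c_\tau\|_{L^1}<\mu$, so by \eqref{v1} the zero gain also satisfies (i). The corollary then certifies that the learned adaptive feedback cannot destroy regulation. When $r\int_0^1c>\mu$, equation \eqref{v1} with $U=0$ has a solution $p(t)=\exp(\beta t)$ with $\beta>0$, and feedback is needed for stability itself.

The other outputs of the network do affect the transient. \citet{Lyu} bound $S=\|\varpi\|^2+\|\hat\varpi\|^2+\|\tilde c\|^2$ by a function of $S(0)$, assuming accuracy along the whole trajectory. That bound does not extend to the present setting.

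\begin{prop}\label{peak}
\textit{(Large transients)} Suppose that the frozen loop at some $\mathbf z\in[-\bar c,\bar c]^m$ has an unbounded solution. Then for all $\nu,R>0$ there are admissible data with $S(0)<\nu$ and $\sup_tS(t)>R$.
\end{prop}
\begin{pf}
Scale the unbounded solution $\varpi^\circ$ so that $\|\varpi^\circ(0)\|^2<\nu/4$, and choose $T$ with $\|\varpi^\circ(T)\|^2>R$. Take $\hat\varpi_0=\varpi_0=\varpi^\circ(0)$. Let $\hat c_0$ equal $c$ outside narrow Lipschitz spikes, chosen so that $\hat{\mathbf c}(0)=\mathbf z$. As the spikes narrow, $D\to0$. By \eqref{energy}, \eqref{forward} and \eqref{drift}, $E\to0$ and $\hat{\mathbf c}\to\mathbf z$ uniformly on $[0,T]$. Hence $U-\langle k(\mathbf z),\varpi\rangle\to0$ uniformly there, and $\varpi(T)\to\varpi^\circ(T)$.
\end{pf}

For example, let $r\int_0^1c>\mu$, and let the network satisfy (i) and return the exact gain $0$ at $\hat c=0$. Then Theorem~\ref{main} and Proposition~\ref{peak} both apply. So the supremum norm in $S_\infty$ cannot in general be replaced by the $L^2$ norm.

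\section{Conclusion}
For the linearized ARZ plant with a passive identifier and admissible initial data, a DeepONet of the form \eqref{net} achieves global regulation exactly when its gain at the true coefficient is stabilizing. For regulation, the training set therefore has to cover the possible plants, and need not cover the estimates met during adaptation. No convergence rate is claimed. The proof uses noise-free measurement of $(u,v)$, and the fact that a single transported signal multiplies the single unknown function. Plants with several unknown couplings, output feedback and the nonlinear model are not covered.

\end{document}
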